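\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\MS}{\mathbf M_1^{\mathbb S}(W)}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newenvironment{pf}{\par\noindent{\bf Proof :} }{\qed\par\medskip}
\newenvironment{rem}{\par\medskip\noindent{\bf Remark:} }{ (End of Remark.)\par\medskip}

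\begin{document}

\title[Moment and marginal preserving variation processes]{Moment and marginal preserving variation processes in view of least action principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lassalle's average preserving least action principle describes the laws of semi-martingales which are critical for an action when the mean is frozen at every time. We extend it to nonlinear constraints, with no further hypothesis on the Lagrangian. For finitely many moments, under an integrability condition and a rank condition, we characterize the critical laws and show that constrained minima are critical. For variations which preserve all one-time marginals to first order, we characterize the critical laws by an Euler-Lagrange condition with a unique square integrable gradient multiplier. Here the dispersion is a smooth uniformly elliptic function of time and position, and the drift is a bounded Lipschitz functional of the path. If the momentum has a square integrable drift, the condition says that the constraint force is a pressure gradient. This last statement fails when the Lipschitz condition is replaced by any weaker concave modulus of continuity.
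\end{abstract}

\maketitle

\section{Introduction}

Constraints which bear on the marginal laws of a process at every time arise in stochastic mechanics, in models of incompressible fluids, and in mean field control; see for instance \cite{ACLZ}, \cite{BF}, \cite{BWY}, \cite{Bre}, \cite{CCR}, \cite{Mik}. This paper looks for the least action principles attached to such constraints. We work in the calculus of variations on laws of semi-martingales of \textsc{Lassalle} and \textsc{Cruzeiro} \cite{LC}, where the action need not be convex and the laws need not be \textsc{Markov}.

Let $W=C([0,1],\R^d)$, with evaluation process $(W_t)$. Let $\MS$ be the set of laws $\nu$ under which, in its own augmented filtration,
$$W_t=W_0+M^\nu_t+\int_0^tv^\nu_s\,ds,\qquad \la M^\nu\ra_t=\int_0^t\alpha^\nu_s\,ds,$$
where $M^\nu$ is a continuous martingale. A Lagrangian $\cL$ defines the action
\begin{equation}\label{action}
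\phi(\nu)=\E_\nu\int_0^1\cL_t(W_t,v^\nu_t,\alpha^\nu_t)\,dt
\end{equation}
and the process
\begin{equation}\label{xi}
\xi_t=\partial_v\cL_t(W_t,v^\nu_t,\alpha^\nu_t)-\int_0^t\partial_x\cL_s(W_s,v^\nu_s,\alpha^\nu_s)\,ds .
\end{equation}
The variations are adapted absolutely continuous processes $h$ with $h_0=h_1=0$. Under the growth condition (L) of Section~\ref{S3}, $\nu$ is critical for all of them exactly when $\xi$ is a martingale \cite{LC}. The main theorem of \textsc{Lassalle} \cite[Theorem 5.1]{L1} says that $\nu$ is critical for those with $\E_\nu[h_t]=0$ for all $t$ exactly when
\begin{equation}\label{old}
\xi_t=N_t+\lambda_t ,
\end{equation}
where $N$ is a martingale and $\lambda$ is deterministic. The associated optimization problems are the subject of \cite{L2}.

Richer constraints have mostly been studied for minimizers. When all marginals are prescribed and the cost is strictly convex, the minimizer is described by an element of a closure of gradient fields. This is due to \textsc{Mikami} \cite{Mik}, \textsc{Cattiaux} and \textsc{L\'eonard} \cite{CL}, and \textsc{Backhoff-Veraguas} and \textsc{Fontbona} \cite{BF}, and we borrow that space of multipliers. If the joint law of the endpoints is also fixed, one meets \textsc{Brenier}'s problem \cite{Bre} and its entropic version \cite{ACLZ}. For the latter, on the torus, \textsc{Baradat} \cite{Bar} obtained a pressure distribution as the derivative of the optimal value. For entropic costs and infinitely many equality constraints, \textsc{Chaintron}, \textsc{Conforti} and \textsc{Reygner} \cite{CCR} find a multiplier in the $L^1$ closure of the span of the constraints. \textsc{Fritz John} conditions under dynamic expectation constraints, on a fixed Brownian basis, are given in \cite{BWY}. Critical points are characterized in the variational principles for the \textsc{Navier-Stokes} equation \cite{AC}, \cite{Cru}, \cite{Eyi}, which concern the kinetic energy of stochastic flows.

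Our main result, Theorem~\ref{main}, is a necessary and sufficient condition for criticality under such constraints, for every Lagrangian allowed in \cite{L1}. It covers two situations.

In the first one, finitely many moments $\E_\nu[g_i(W_t)]$ are frozen, under the integrability and rank hypothesis (A) of Section~\ref{S4}. Let $G_t$ be the matrix with columns $\nabla g_i(W_t)$, and let $\beta_t$ be its drift. Then \eqref{old} becomes
\begin{equation}\label{new}
\xi_t=N_t+G_t\lambda_t-\int_0^t\beta_s\lambda_s\,ds ,
\end{equation}
with $\lambda$ deterministic and square integrable. For $g(x)=x$, hypothesis (A) holds for every $\nu$, and we recover the theorem of \cite{L1}. Theorem~\ref{minima} shows that constrained minima satisfy \eqref{new}.

In the second one, the whole law of $W_t$ is frozen to first order, at every time. Hypothesis (B) asks that $\alpha^\nu_t$ be a smooth uniformly elliptic function of $(t,W_t)$, and that $v^\nu_t$ be bounded and \textsc{Lipschitz} in the recent past of the path. The multiplier is then a unique square integrable gradient field. If $\xi$ has a square integrable drift, the condition takes the form
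\begin{equation}\label{pressure}
\xi_t=N_t-\int_0^t\nabla p(s,W_s)\,ds .
\end{equation}
Thus the constraint force depends only on time and position, although the law has memory. The \textsc{Lipschitz} condition cannot be relaxed. For each weaker concave modulus of continuity, and in particular for each \textsc{H\"older} exponent below one, Theorem~\ref{sharp} gives a law which is critical for every Lagrangian satisfying (L), while \eqref{pressure} fails for one of them. To our knowledge, this characterization and this threshold are new.

The proof in \cite{L1} subtracts from a variation its mean. The analogous step here would subtract from $h_t$ its projection on gradient fields evaluated at $W_t$, but this destroys absolute continuity in time. A plain orthogonality argument only places $\xi$ in the closure of the set of processes \eqref{pressure}, and Theorem~\ref{sharp} shows that this says little. We correct the velocity of the variation instead. The correction solves a weakly singular \textsc{Volterra} equation, in which the noise compensates for the loss of one space derivative.

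In the second situation we do not prove that constrained minima are critical, nor that they satisfy (B). Our result therefore does not contain the duality theorems quoted above.

Section~\ref{S2} fixes the notation, and Section~\ref{S3} recalls the intrinsic derivative. Section~\ref{S4} introduces the constrained variations and solves the \textsc{Volterra} equation. Section~\ref{S5} contains the three theorems. Section~\ref{S6} specializes them to classical actions.

\section{Notation}\label{S2}

We fix $\nu\in\MS$ and drop it from $\E_\nu$, $v^\nu$, $\alpha^\nu$. The usual augmentation of the canonical filtration is $(\cF_t)$, the norm of $L^2(\nu)$ is $|\cdot|_2$, and $\dagger$ denotes transposition. By $C^\infty_b$ we mean the smooth functions on $[0,1]\times\R^d$ which are bounded together with each of their derivatives. Constants $C$ may change from line to line.

Let $\LL$ be the \textsc{Hilbert} space of square integrable progressive $\R^d$-valued processes, with product $\la y,z\ra=\E\int_0^1y_t\cdot z_t\,dt$ and norm $\|\cdot\|$. The space of variations, written $L^2_a(\nu,H^1_{0,0})$ in \cite{L1}, is
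$$\HH=\Big\{h=\int_0^\cdot\dot h_s\,ds\ :\ \dot h\in\LL,\ h_1=0\Big\},\qquad \|h\|_\HH=\|\dot h\| .$$
Let $\cM$ be the set of elements of $\LL$ which have a version that is a c\`adl\`ag martingale on $[0,1)$. The variational characterization of martingales \cite[Proposition 1.1]{LC} states that, for $y\in\LL$,
\begin{equation}\label{mart}
y\in\cM\iff\la y,\dot h\ra=0\ \text{ for all }h\in\HH .
\end{equation}
We say that $y\in\LL$ \emph{has a drift} if $y-\int_0^\cdot(\cD y)_s\,ds\in\cM$ for some $\cD y\in\LL$, which is then unique. In this case \eqref{mart} and an integration by parts give
\begin{equation}\label{ibp}
\la y,\dot h\ra=-\la\cD y,h\ra,\qquad h\in\HH .
\end{equation}

By \textsc{Hardy}'s inequality, the mutually adjoint operators $f\mapsto\frac1{1-t}\int_t^1f_s\,ds$ and $f\mapsto\int_0^t\frac{f_s}{1-s}\,ds$ are bounded on $L^2(0,1)$. For $n\ge0$ and $z\in\LL$, set
$$w_n(t)=(1-t)e^{-nt},\qquad (J_nz)_t=w_n(t)\int_0^t\frac{z_s}{w_n(s)}\,ds .$$
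Then $h=J_nz$ solves $\dot h+(n+\frac1{1-t})h=z$, and $|h_t|^2\le(1-t)\int_0^1|z_s|^2ds$. Hence $J_n$ is a bounded operator from $\LL$ to $\HH$.

\section{Recall on the intrinsic stochastic derivative}\label{S3}

The action is given by \eqref{action} when the integral converges absolutely, and is $+\infty$ otherwise. The following is the hypothesis of \cite[Theorem 5.1]{L1}.

\medskip\noindent{\bf (L)} The function $\cL_t(x,v,a)$ is real valued, \textsc{Borel}, and differentiable in $(x,v)$ with \textsc{Borel} derivatives. There are $p_1,p_2\ge2$, a continuous function $f>0$, and a function $\rho$ with $\rho(\eps)\to0$ as $\eps\to0$, such that for all values of the variables
\begin{multline*}
|\cL_t(x+\eps\tilde x,v+\eps\tilde v,a)-\cL_t(x,v,a)-\eps(\partial_x\cL_t\cdot\tilde x+\partial_v\cL_t\cdot\tilde v)|\\
\le|\eps|\rho(\eps)f(\tilde x)\big(1+|\tilde v|^2+\mathcal G_t(x,v,a)\big),
\end{multline*}
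where $\mathcal G=|\cL|+|\partial_x\cL|^{p_1}+|\partial_v\cL|^{p_2}$. Moreover $\E\int_0^1\mathcal G_t(W_t,v_t,\alpha_t)\,dt<\infty$.
\medskip

Under (L), the process \eqref{xi} belongs to $\LL$. By \cite[Theorem 5.1]{LC}, $\phi$ is differentiable at $\nu$ along a dense set of shifts which preserve the filtration, and its intrinsic derivative is
\begin{equation}\label{der}
\delta\phi_\nu[h]=\E\int_0^1(\partial_x\cL_t\cdot h_t+\partial_v\cL_t\cdot\dot h_t)\,dt=\la\xi,\dot h\ra,\qquad h\in\HH .
\end{equation}

We shall also need curves of shifts. We use the familiar device of a delay to preserve the filtration (see \cite{LC}). A process $k$ is \emph{delayed} if there is $\tau>0$ such that each $k_t$ is measurable for the completion of $\sigma(W_s,\ s\le(t-\tau)^+)$.

\begin{lemma}\label{delay}
The delayed $h\in\HH$ with $\dot h$ bounded are dense in $\HH$. If (L) holds and $(k^\eps)$ is a family of delayed elements of $\HH$, uniformly bounded and bounded in $\HH$, then $\nu^\eps=(I_W+\eps k^\eps)_\star\nu$ belongs to $\MS$ and
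$$\phi(\nu^\eps)=\phi(\nu)+\eps\,\delta\phi_\nu[k^\eps]+o(\eps).$$
\end{lemma}

\begin{pf}
By truncation and translation in time, the bounded delayed $z$ which vanish near $t=1$ are dense in $\LL$. For these, $J_0z$ is delayed and has a bounded derivative. The operator $J_0$ is onto, because $h=J_0(\dot h+\frac h{1-t})$. This gives the first claim.

Let $X_t=W_t+\eps k^\eps_t$. Since $X_0=W_0$ and $W_t=X_t-\eps k_t^\eps$, an induction over intervals of length $\tau$ shows that $X$ and $W$ generate the same completed filtration. The characteristics of $X$ in its own filtration are therefore $v+\eps\dot k^\eps$ and $\alpha$. It remains to integrate the inequality in (L) with $(\tilde x,\tilde v)=(k^\eps_t,\dot k^\eps_t)$.
\end{pf}

\section{Moment and marginal preserving variation processes}\label{S4}

\begin{definition}
A \emph{system of observables} is a vector space $\cU$ of real functions $\psi(t,x)$, of class $C^1$ in $x$, with the following properties. It is stable under multiplication by $C^\infty([0,1])$, and each process $U^\psi_t=\nabla\psi(t,W_t)$ is continuous from $[0,1]$ to $L^2(\nu)$ and has a drift. The set of \emph{$\cU$-preserving variations} is
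$$\cT=\big\{h\in\HH\ :\ \E[\nabla\psi(t,W_t)\cdot h_t]=0\ \text{ for all }\psi\in\cU,\ t\in[0,1]\big\}.$$
We denote by $\cE$ the closure of $\{U^\psi:\psi\in\cU\}$ in $\LL$, and by $\Pi$ the orthogonal projection onto $\cE$.
\end{definition}

Thus $\cT$ is obtained by linearizing the constraint that $\E[\psi(t,W_t+\eps h_t)]$ does not depend on $\eps$. Multiplying $\psi$ by functions of time, we see that $\cT=\HH\cap\cE^\perp$. We also see that the $U^\psi$ with $\psi$ vanishing near $t=1$ are dense in $\cE$.

\begin{definition}
The system $\cU$ is \emph{admissible} if there is a linear map $\cP:\cU\to\cU$, with $\cP(\theta\psi)=\theta\cP\psi+\dot\theta\psi$ for $\theta\in C^\infty([0,1])$, which satisfies the following conditions.
\begin{enumerate}
\item[(P1)] If $\varphi\in\cU$ vanishes near $t=1$, then $\varphi=\cP\psi$ for some $\psi\in\cU$ which vanishes near $t=1$.
\item[(P2)] There are $k\in L^2(0,1)$ and $C\ge0$ such that, for all $\psi\in\cU$, the remainder $r^\psi=\cD U^\psi-U^{\cP\psi}$ satisfies, for almost all $s<t$,
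$$\big|\E[r^\psi_t|\cF_s]\big|_2\le\kappa(t,s)\,|U^\psi_t|_2,\qquad\kappa(t,s)=k(t)+C(t-s)^{-1/2}.$$
\end{enumerate}
\end{definition}

Here are the two situations described in the introduction.

\medskip\noindent{\bf (A) Moments.} Let $g\in C^3(\R^d,\R^m)$ and $\gamma_j(t)=\sup_{|y|\le1}|\nabla^jg(W_t+y)|$. Assume that
$$\E\Big[\sup_t\gamma_1(t)^2+\int_0^1\big(\gamma_2(t)^2(|v_t|^2+|\alpha_t|)+\gamma_3(t)^2|\alpha_t|^2\big)dt\Big]<\infty .$$
Let $G_t$ and $\beta_t$ be the $d\times m$ matrices with columns $\nabla g_i(W_t)$ and $(v_t\cdot\nabla+\frac12\alpha_t:\nabla^2)\nabla g_i(W_t)$. Assume that $\Gamma_t=\E[G_t^\dagger G_t]$ is invertible for every $t\in[0,1]$. Take $\cU=\{\theta(t)\cdot g(x):\theta\in C^\infty([0,1],\R^m)\}$ and $\cP=\partial_t$.

\medskip\noindent{\bf (B) Marginals.} Assume that $\alpha_t=a(t,W_t)$, where $a=\sigma\sigma^\dagger$ and the entries of $\sigma$ and $\sigma^{-1}$ are in $C_b^\infty$. Assume that $v_t(\omega)=b_t(\omega)$, where $b$ is bounded and \textsc{Borel}, and that for some $C,\tau>0$
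\begin{equation}\label{lip}
|b_t(\omega)-b_t(\omega')|\le C\sup_{s\le t}|\omega(s)-\omega'(s)|\quad\text{if }\omega=\omega'\text{ on }[0,(t-\tau)^+].
\end{equation}
Take $\cU=C_b^\infty$ and $\cP=\partial_t+\frac12a:\nabla^2$.
\medskip

In (B) the initial law is arbitrary, and $b_t$ may depend in any measurable way on $\omega(0)$ and on the path before time $t-\tau$.

\begin{proposition}\label{adm}
In both cases $\cU$ is an admissible system of observables. Under (A), $\cE=\{G\mu:\mu\in L^2([0,1],\R^m)\}$. Under (B), every element of $\cE$ has the form $\nabla\psi(t,W_t)$, with $\psi$ and $\nabla\psi$ locally integrable on $(0,1)\times\R^d$.
\end{proposition}

\begin{pf}
In both cases $\cU$ is a system of observables, by \textsc{It\^o}'s formula and dominated convergence.

Assume (A). Condition (P1) is an integration in time. Since $\Gamma$ is continuous and invertible, $|G_t\theta|_2$ is comparable to $|\theta|$, uniformly in $t$. This identifies $\cE$. For $\psi=\theta\cdot g$ we have $U^\psi=G\theta$ and $r^\psi=\beta\theta$, so (P2) holds with $k(t)=C|\beta_t|_2$.

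From now on assume (B). Let $X^{t,x}$ solve $dX=\sigma(\cdot,X)\,dB$ from $x$ at time $t$. For $\varphi\in C_b^\infty$, the solution $\psi(t,x)=-\mathbf E\int_t^1\varphi(r,X^{t,x}_r)\,dr$ of the \textsc{Kolmogorov} equation $\cP\psi=\varphi$ lies in $C^\infty_b$. This gives (P1). With summation over repeated indices, the components of the remainder are
$$(r^\psi_t)_i=b^j_t\,\partial_j\partial_i\psi(t,W_t)-\tfrac12\,\partial_ia^{jl}\,\partial_j\partial_l\psi(t,W_t).$$
Each term has the form $F\,\partial_ju(W_t)$, where $u$ is a component of $\nabla\psi(t,\cdot)$ and $F$ is a bounded functional satisfying \eqref{lip}. We claim that, for $0<t-s\le\tau$,
\begin{equation}\label{bismut}
\big|\E[F\,\partial_ju(W_t)|\cF_s]\big|^2\le\frac C{t-s}\,\E[u(W_t)^2|\cF_s].
\end{equation}
This implies (P2): when $t-s>\tau$, condition first on $\cF_{t-\tau}$.

We prove \eqref{bismut} by the integration by parts of \textsc{Malliavin} and \textsc{Bismut}. The facts used are in \cite[Sections 1.3, 1.5, 2.2, 2.3]{Nua}. Fix a path $\omega$. Let $X$ equal $\omega$ on $[0,s]$ and solve $dX=\sigma(\cdot,X)\,dB$ on $[s,t]$, on a \textsc{Wiener} space with expectation $\mathbf E$. Set
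$$\vartheta_r=\sigma^{-1}(r,X_r)b_r(X),\qquad Z=\exp\Big(\int_s^t\vartheta_r\cdot dB_r-\frac12\int_s^t|\vartheta_r|^2dr\Big).$$
By \textsc{Girsanov}'s theorem and uniqueness for the equation without drift, we have $\E[\Phi|\cF_s](\omega)=\mathbf E[\Phi(X)Z]$ almost surely, for every bounded functional $\Phi$ of the path up to time $t$. All the bounds below hold for every $q\in[2,\infty)$, uniformly in $\omega,s,t$.

Let $D$ be the \textsc{Malliavin} derivative, with values in $H=L^2([s,t],\R^d)$, and let $D^*$ be its adjoint. Let $Y$ be the Jacobian of the flow started at time $s$. Then $D_rX_{r'}=Y_{r'}Y_r^{-1}\sigma(r,X_r)$ for $r\le r'$. The variables $Y_r$ and $Y_r^{-1}$ are bounded in $\mathbb D^{1,q}$, and $\sup_r|DX_r|_H$ is bounded in $L^q$.

Let $\Phi$ be bounded, and $1$-\textsc{Lipschitz} for the uniform norm among the paths which equal $\omega$ on $[0,s]$. On polygonal interpolations of $X$ over $[s,t]$, it is a function of $X_{r_1},\dots,X_{r_n}$ which is $1$-\textsc{Lipschitz} for the maximum norm. After mollification, the norms of its $n$ partial gradients have sum at most one. The chain rule bounds its derivative by $\sup_r|DX_r|_H$. In the limit, $\Phi(X)$ is bounded in $\mathbb D^{1,q}$. Since $t-s\le\tau$, this applies, up to a constant, to $F(X)$ and to each $\vartheta_r$. Now
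$$D\int_s^t\vartheta_r\cdot dB_r=\vartheta+\int_s^tD\vartheta_r\cdot dB_r,$$
and $Z^{\pm1}$ are bounded in $L^q$. By the \textsc{Burkholder} inequality in $H$, the product $F(X)Z$ is bounded in $\mathbb D^{1,q}$.

Put $\zeta_r=(t-s)^{-1}\sigma^{-1}(r,X_r)Y_rY_t^{-1}e_j$. Then $\la D(u(X_t)),\zeta\ra_H=\partial_ju(X_t)$. By \textsc{Minkowski}'s inequality, the norm of $\zeta$ in $\mathbb D^{1,q}(H)$ is at most $C(t-s)^{-1/2}$. Since $D^*$ is bounded from $\mathbb D^{1,4}(H)$ to $L^4$, the variable $\Theta=D^*(F(X)Z\zeta)$ has $L^4$ norm at most $C(t-s)^{-1/2}$. Therefore
$$\big|\mathbf E[F(X)Z\,\partial_ju(X_t)]\big|^2=\big|\mathbf E[u(X_t)\Theta]\big|^2\le\mathbf E[u(X_t)^2Z]\ \mathbf E[\Theta^2Z^{-1}],$$
which gives \eqref{bismut}.

Finally, let $\bar\nu$ be the law of the diffusion without drift which has the same initial law as $\nu$. Then $d\bar\nu/d\nu\in L^2(\nu)$, so convergence in $\LL$ implies convergence in $L^1(dt\otimes\bar\nu)$. By the Gaussian lower bound \cite{Aro}, the marginal densities of $\bar\nu$ are locally bounded below on $(0,1)\times\R^d$. Hence, if $U^{\psi_n}$ converges in $\LL$, then $\nabla\psi_n$ converges in $L^1_{\rm loc}$. Subtract from $\psi_n(t,\cdot)$ its mean over the unit ball. By \textsc{Poincar\'e}'s inequality $\psi_n$ then converges in $L^1_{\rm loc}$, and its limit is the required $\psi$.
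\end{pf}

Let $\cU$ be admissible. By (P2), the formula
$$(KU^\psi)_t=\E\Big[\int_t^1r^\psi_s\,ds\,\Big|\,\cF_t\Big]$$
gives $|(KU^\psi)_t|_2\le\int_t^1\kappa(s,t)|U_s^\psi|_2\,ds$. It therefore defines a bounded operator $K:\cE\to\LL$. Define $R:\HH\to\cE$ by $Rh=K^*\dot h$, so that $\la Rh,U^\psi\ra=\la h,r^\psi\ra$. For $\theta\in C^\infty([0,1])$ we have $r^{\theta\psi}=\theta r^\psi$, whence
\begin{equation}\label{local}
R(\theta h)=\theta Rh .
\end{equation}
Since $w_n(t)/w_n(s)\le e^{-n(t-s)}$ for $s<t$, condition (P2) also gives
$$|\la J_nz,r^\psi\ra|\le\iint_{s<t}e^{-n(t-s)}\kappa(t,s)\,|z_s|_2\,|U^\psi_t|_2\,ds\,dt .$$
We bound the two parts of this kernel by the \textsc{Cauchy-Schwarz} and \textsc{Young} inequalities respectively, and obtain
\begin{equation}\label{small}
\|RJ_nz\|\le Cn^{-1/2}\|z\|,\qquad z\in\LL,\ n\ge1 .
\end{equation}

\begin{proposition}\label{onto}
Let $\cU$ be admissible. For $n\ge0$, the bounded operator
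$$T_n:\HH\to\cE,\qquad T_nh=\Pi\Big(\dot h+nh+\frac h{1-t}\Big)+Rh,$$
has kernel $\cT$. Moreover $T_0$ has a bounded right inverse $S:\cE\to\HH$.
\end{proposition}

\begin{pf}
By \eqref{ibp}, $\la\dot h,U^\psi\ra+\la h,r^\psi\ra=-\la h,U^{\cP\psi}\ra$. Since $\dot w_n=-(n+\frac1{1-t})w_n$, this yields
$$\la T_nh,U^\psi\ra=-\la h/w_n,\,U^{\cP(w_n\psi)}\ra,\qquad\psi\in\cU .$$
If $h\in\cT$, the right-hand side vanishes, so $T_nh=0$. Conversely, suppose that $T_nh=0$, and let $\varphi\in\cU$ vanish near $t=1$. By (P1) there is $\chi\in\cU$, vanishing near $t=1$, with $\cP\chi=w_n\varphi$. Then $\psi=\chi/w_n$ belongs to $\cU$, and we get $\la h,U^\varphi\ra=0$. Hence $h\in\HH\cap\cE^\perp=\cT$.

The differential equation for $J_n$ gives
\begin{equation}\label{TJ}
T_nJ_n=\Pi+RJ_n .
\end{equation}
Multiplication by $e^{nt}$ is an automorphism of $\cE$, and $J_0=e^{nt}J_ne^{-nt}$. By \eqref{local}, we have on $\cE$
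$$I+RJ_0=e^{nt}(I+RJ_n)e^{-nt}.$$
For large $n$, the right-hand side is invertible by \eqref{small}. Take $S=J_0(I+RJ_0)^{-1}$.
\end{pf}

\begin{proposition}\label{dense}
If $\cU$ is admissible, the closure of $\cT$ in $\LL$ is $\cE^\perp$.
\end{proposition}

\begin{pf}
We know that $\cT\subset\cE^\perp$. Let $y\in\cE^\perp$. By \eqref{small}, for large $n$ the equation $c_n+RJ_nc_n=-RJ_ny$ has a solution $c_n\in\cE$, and $\|c_n\|\to0$. By \eqref{TJ} and Proposition~\ref{onto}, $h^n=nJ_n(y+c_n)$ belongs to $\cT$.

The operators $nJ_n$ are contractions of $\LL$, because their kernels are dominated by $ne^{-n(t-s)}$. If $z$ vanishes near $t=1$, then $nJ_nz/(1-t)$ is the convolution of $z/(1-t)$ with an approximate identity, so $nJ_nz\to z$. By density this holds for every $z\in\LL$. Hence $h^n\to y$ in $\LL$.
\end{pf}

\section{Moment and marginal preserving least action principle}\label{S5}

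For an admissible system, define the bounded operator $\Lambda:\cE\to\LL$ by
$$(\Lambda A)_t=A_t+(KA)_t-\int_0^t\frac{A_s}{1-s}\,ds .$$

\begin{lemma}\label{dual}
Let $\cU$ be admissible and $y\in\LL$. Then $\la y,\dot h\ra=0$ for all $h\in\cT$ if and only if $y=N+\Lambda A$ with $N\in\cM$ and $A\in\cE$. This pair is unique, and $\|A\|+\|N\|\le C\|y\|$ with $C$ independent of $y$.
\end{lemma}

\begin{pf}
Since $h_t=-\int_t^1\dot h_s\,ds$, the duality between the two \textsc{Hardy} operators gives
$$\la\Lambda A,\dot h\ra=\la A,T_0h\ra,\qquad A\in\cE,\ h\in\HH .$$
Together with \eqref{mart} and Proposition~\ref{onto}, this proves sufficiency. It also proves uniqueness, because $T_0$ is onto.

For necessity, let $A\in\cE$ represent the bounded linear form $e\mapsto\la y,\frac d{dt}Se\ra$ on $\cE$. Then $\|A\|\le\|S\|\,\|y\|$. For $h\in\HH$ we have $h-ST_0h\in\cT$, and hence
$$\la y,\dot h\ra=\la A,T_0h\ra=\la\Lambda A,\dot h\ra .$$
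By \eqref{mart}, $N=y-\Lambda A$ belongs to $\cM$, and the bound on $N$ follows.
\end{pf}

\begin{theorem}\label{main}
Let $\cL$ and $\nu$ satisfy (L), and let $\xi$ be given by \eqref{xi}. Assume (A) or (B), or more generally that $\cU$ is admissible. Then (i) and (ii) below are equivalent.
\begin{enumerate}
\item[(i)] $\delta\phi_\nu[h]=0$ for every $\cU$-preserving variation $h\in\cT$.
\item[(ii)] There are a martingale $N\in\cM$ and a multiplier $A\in\cE$ such that, $dt\otimes\nu$-almost everywhere,
\begin{equation}\label{EL}
\xi_t=N_t+A_t+(KA)_t-\int_0^t\frac{A_s}{1-s}\,ds .
\end{equation}
\end{enumerate}
The pair $(N,A)$ is unique, and $\|A\|+\|N\|\le C\|\xi\|$ with $C$ independent of $\cL$. If $\xi$ has a drift, these assertions are equivalent to
\begin{enumerate}
\item[(iii)] $\cD\xi\in\cE$. Under (B), this means that \eqref{pressure} holds for some $N\in\cM$ and some locally integrable function $p$ with $\nabla p(\cdot,W_\cdot)\in\cE$.
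\end{enumerate}
Under (A), whether or not $\xi$ has a drift, (i) and (ii) are equivalent to
\begin{enumerate}
\item[(iv)] Equation \eqref{new} holds for some $N\in\cM$ and $\lambda\in L^2([0,1],\R^m)$.
\end{enumerate}
\end{theorem}

\begin{pf}
By Proposition~\ref{adm}, $\cU$ is admissible. The equivalence of (i) and (ii), the uniqueness and the bound follow from \eqref{der} and Lemma~\ref{dual}. If $\xi$ has a drift, then $\delta\phi_\nu[h]=-\la\cD\xi,h\ra$ by \eqref{ibp}. So (i) is equivalent to (iii), by Proposition~\ref{dense}.

Assume (A), and write $\equiv$ for equality modulo $\cM$. If (ii) holds, then $A=G\mu$ with $\mu\in L^2$, and $KA\equiv-\int_0^\cdot\beta_s\mu_s\,ds$. The function $\bar\mu_t=\int_0^t\frac{\mu_s}{1-s}\,ds$ is square integrable, and \textsc{It\^o}'s formula gives
$$G\bar\mu\equiv\int_0^\cdot\frac{A_s}{1-s}\,ds+\int_0^\cdot\beta_s\bar\mu_s\,ds .$$
Thus (iv) holds with $\lambda=\mu-\bar\mu$.

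Conversely, the map $\lambda\mapsto y^\lambda=G\lambda-\int_0^\cdot\beta_s\lambda_s\,ds$ is continuous from $L^2$ to $\LL$. For smooth $\lambda$, the process $y^\lambda$ has drift $G\dot\lambda\in\cE$, so $\la y^\lambda,\dot h\ra=0$ for all $h\in\cT$. By density this holds for every $\lambda\in L^2$. Hence (iv) implies (i).
\end{pf}

\begin{rem}
If $A=U^\psi$, with $\psi\in\cU$ vanishing near $t=1$, then $\Lambda A$ has drift $-\nabla p(t,W_t)$, where $p=\frac\psi{1-t}-\cP\psi$. Under (B), this formula associates a distribution $p$ with every $A\in\cE$, up to a function of time. Equation \eqref{EL} is thus the extension by continuity of \eqref{pressure} to these pressures.
\end{rem}

Unlike in \cite{L1}, a shift by $\eps h$ with $h\in\cT$ does not preserve the constraints exactly. Under (A), it can be corrected without changing the filtration.

\begin{theorem}\label{minima}
Assume (L) and (A), and that each $g(W_t)$ is integrable. Suppose that $\nu$ minimizes $\phi$ among the $\eta\in\MS$ which give $(W_0,W_1)$ the same law as $\nu$ and satisfy $\E_\eta[g(W_t)]=\E_\nu[g(W_t)]$ for all $t$. Then (i), (ii) and (iv) of Theorem~\ref{main} hold.
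\end{theorem}

\begin{pf}
Let $G^{(n)}$ be $G$ with its entries truncated at $\pm n$, and set $Q_t=n\int_{t-2/n}^{t-1/n}G^{(n)}_{s\vee0}\,ds$. The process $Q$ is delayed, and $Q$ and $\dot Q$ are bounded. As $n\to\infty$, $\sup_t|Q_t-G_t|_2\to0$. We fix $n$ so large that $\Sigma_t=\E[G_t^\dagger Q_t]$ is invertible for every $t$. For $h\in\HH$, put
$$c_t(h)=-\Sigma_t^{-1}\,\E[G_t^\dagger h_t].$$
We have $\frac d{dt}\E[G_t^\dagger h_t]=\E[\beta_t^\dagger h_t+G_t^\dagger\dot h_t]$, and likewise for $\Sigma$. So $\Sigma^{-1}$ has a square integrable derivative, and $h\mapsto Qc(h)$ is a bounded operator on $\HH$. It vanishes on $\cT$. By Lemma~\ref{delay}, it is therefore enough to prove that
\begin{equation}\label{goal}
\delta\phi_\nu[h+Qc(h)]=0
\end{equation}
when $h$ is delayed and $\dot h$ is bounded.

For small $(\eps,c)\in\R\times\R^m$, we have $|\eps h_t+Q_tc|\le1$. Define
$$\Psi_t(\eps,c)=\E\big[g(W_t+\eps h_t+Q_tc)-g(W_t)\big].$$
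By dominated convergence, $\Psi$ and its derivatives in $(\eps,c)$ are jointly continuous, and $\partial_c\Psi_t(0,0)=\Sigma_t$. Hence $c\mapsto c-\Sigma_t^{-1}\Psi_t(\eps,c)$ is a $\frac12$-contraction of a fixed small ball, for all $t$ and all small $\eps$. Its fixed point $c^\eps_t$ satisfies
$$\Psi_t(\eps,c^\eps_t)=0,\qquad|c^\eps_t|\le C|\eps|,\qquad c_0^\eps=c_1^\eps=0,\qquad c^\eps_t/\eps\to c_t(h).$$
Apply \textsc{It\^o}'s formula to the difference inside $\Psi$. By (A), the stochastic integral is a square integrable martingale, and for $s<t$
$$|\Psi_t(\eps,c)-\Psi_s(\eps,c)|\le(|\eps|+|c|)\int_s^t\ell_r\,dr,$$
where $\ell=C\,\E[\gamma_1+\gamma_2|v|+\gamma_3|\alpha|]\in L^2(0,1)$. By the contraction property,
$$|c^\eps_t-c^\eps_s|\le C|\Psi_t(\eps,c^\eps_s)|\le C|\eps|\int_s^t\ell_r\,dr .$$
So $c^\eps/\eps$ is bounded in the \textsc{Sobolev} space $H^1(0,1)$, and converges weakly there to $c(h)$.

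The processes $k^\eps=h+Qc^\eps/\eps$ satisfy the hypotheses of Lemma~\ref{delay}, and converge weakly in $\HH$ to $h+Qc(h)$. The laws $\nu^\eps=(I_W+\eps k^\eps)_\star\nu$ satisfy all the constraints exactly. Therefore
$$0\le\phi(\nu^\eps)-\phi(\nu)=\eps\,\delta\phi_\nu[h+Qc(h)]+o(\eps)$$
for both signs of $\eps$. This proves \eqref{goal}.
\end{pf}

These competitors leave the martingale part unchanged. So the conclusion persists if the problem includes the constraint $\alpha=I$, as \textsc{Schr\"odinger}'s problem does. We now turn to the sharpness of \eqref{lip}.

\begin{theorem}\label{sharp}
Let $\varpi:\R_+\to\R_+$ be continuous, concave and nondecreasing, with $\varpi(0)=0$ and $\varpi(r)/r\to\infty$ as $r\to0$. Let $d=1$ and $\cU=C_b^\infty$. There is a bounded function $q$ with $|q(x)-q(y)|\le2\varpi(|x-y|)$ such that the law $\nu$ of
$$dX_t=X_0\,q(X_t)\,dt+dB_t,\qquad X_0\text{ uniform on }\{0,1\},$$
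satisfies (i) of Theorem~\ref{main} for every Lagrangian for which (L) holds. For one such Lagrangian, which is smooth and convex in $v$, the process $\xi$ has a bounded drift which is not a function of $(t,W_t)$. In particular (i) does not imply (iii).
\end{theorem}

\begin{pf}
Choose integers $k_1<k_2<\cdots$, each dividing the next, such that $\eps_n=2^{-n}\varpi(1/k_n)$ satisfies $\eps_nk_n\ge1$. Set
$$q(x)=1+\sum_{n\ge1}\eps_n\big(1+\sin(k_nx)\big).$$
Concavity and monotonicity give $\varpi(1/k)\min(2,kr)\le2\varpi(r)$, so $q$ has the stated modulus. Moreover $q$ is absolutely continuous on no interval. Indeed, suppose it were so on an interval longer than $2\pi/k_n$. The tail of the series from index $n$ has period $2\pi/k_n$, so it would be locally absolutely continuous on $\R$. The \textsc{Riemann-Lebesgue} lemma would then give $\eps_jk_j\to0$, which is false.

By \textsc{Girsanov}'s theorem, $\nu$ is well defined. For $t>0$ and $i\in\{0,1\}$, the law of $W_t$ given $W_0=i$ is equivalent to \textsc{Lebesgue} measure. Let $h\in\cT$, and define $m^i,\tilde m^i\in L^1((0,1)\times\R)$ by
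$$\int u\,m^i_t\,dx=\E[1_{\{W_0=i\}}h_tu(W_t)],\qquad\int u\,\tilde m^i_t\,dx=\E[1_{\{W_0=i\}}\dot h_tu(W_t)].$$
Every $u\in C_c^\infty(\R)$ has a primitive in $C_b^\infty$, so $m^0+m^1=0$. By \textsc{It\^o}'s formula, in the sense of distributions,
\begin{equation}\label{FP}
\partial_tm^0-\tfrac12\partial_x^2m^0=\tilde m^0,\qquad\partial_tm^1-\tfrac12\partial_x^2m^1+\partial_x(qm^1)=\tilde m^1 .
\end{equation}
Adding these equations shows that $\partial_x(qm^1)\in L^1$.

Given $W_0=0$, the process $W$ is a Brownian motion. Hence $m^0_t=\int_0^t\mathfrak p_{t-s}*\tilde m^0_s\,ds$, where $\mathfrak p$ is the heat kernel. Since $\|\partial_x\mathfrak p_t\|_{L^1}\le t^{-1/2}$, we get $\partial_xm^1=-\partial_xm^0\in L^1$.

For almost every $t$, both $m^1_t$ and $qm^1_t$ are therefore absolutely continuous. If $m^1_t(x)\ne0$, their quotient $q$ is absolutely continuous near $x$, which is impossible. So $m^0=m^1=0$, and \eqref{FP} gives $\tilde m^0=\tilde m^1=0$. In other words, for almost every $t$,
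$$\E[h_t|W_0,W_t]=\E[\dot h_t|W_0,W_t]=0 .$$
Under $\nu$, the derivatives $\partial_x\cL_t$ and $\partial_v\cL_t$ are functions of $(t,W_0,W_t)$. By \eqref{der}, $\delta\phi_\nu[h]=0$.

Finally, take $\cL_t(x,v,a)=t\,l(v)$, where $l$ is smooth and convex, with $l'=0$ on $(-\infty,0]$ and $l'=1$ on $[1,\infty)$. Condition (L) holds, because $l''$ and $q$ are bounded. Since $q\ge1$, we have $\xi_t=tW_0$, whose drift is $W_0$. This is not a function of $(t,W_t)$, since the two conditional laws of $W_t$ are equivalent.
\end{pf}

\section{Forward-backward systems and pressures for classical actions}\label{S6}

We take $\cL_t(x,v,a)=\frac12|v|^2+\mathcal V(x)$, where $\mathcal V$ is $C^2$ with a bounded Hessian. We assume that $\E[|W_0|^2+\int_0^1(|v_t|^2+|\alpha_t|)\,dt]<\infty$. Then (L) holds with $p_1=p_2=2$.

\begin{example}[Mean and covariance]
Let $g$ consist of the monomials of degrees one and two. Suppose that the covariance matrix of $W_t$ is invertible for every $t\in[0,1]$. Then no nonzero affine map vanishes almost surely at $W_t$, and (A) holds. By Theorem~\ref{main}, $\nu$ is critical exactly when the forward equation $dW_t=v_t\,dt+dM_t$ is coupled with
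$$v_t=N_t+\int_0^t\nabla\mathcal V(W_s)\,ds+\lambda_t+\Xi_tW_t-\int_0^t\Xi_sv_s\,ds .$$
Here $N\in\cM$, and the vector $\lambda$ and the symmetric matrix $\Xi$ are deterministic and square integrable. By Theorem~\ref{minima}, this holds whenever $\nu$ minimizes the action given the law of the endpoints and the mean and covariance at all times. The case $\Xi=0$ is the system of \cite[Section 6]{L1}.
\end{example}

\begin{example}[Several phases]
Let $\mathcal V=0$, $\alpha=I$ and $v_t=b^{W_0}(t,W_t)$, where $(b^y)_{y\in\R^d}$ is a \textsc{Borel} family of vector fields which is bounded in $C_b^{1,2}$. Then (B) holds, although $\nu$ need not be \textsc{Markov}. By (iii), $\nu$ is critical exactly when there is a single function $p$, with $\nabla p(\cdot,W_\cdot)\in\cE$, such that
$$\partial_tb^y+(b^y\cdot\nabla)b^y+\tfrac12\Delta b^y=-\nabla p$$
almost everywhere, for almost every initial point $y$. Thus all the phases feel the same pressure.
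\end{example}

\begin{example}[The \textsc{Navier-Stokes} equation]
When $\sigma=I$, the proof of Proposition~\ref{adm} applies unchanged to the $\mathbb Z^d$-periodic elements of $C^\infty_b$. Take this system, $\mathcal V=0$, $W_0$ uniform on $[0,1]^d$, and $v_t=b(t,W_t)$ with $b$ smooth, periodic and divergence free. Then $W_t$ is uniform modulo $\mathbb Z^d$, and $\cE$ consists of the gradients of all functions in $L^2(0,1;H^1(\mathbb T^d))$. By (iii), $\nu$ is critical exactly when $u(t,x)=-b(1-t,x)$ solves the incompressible \textsc{Navier-Stokes} equation with viscosity $\frac12$. This is a counterpart, for adapted shifts of a single law, of the principles for flows in \cite{AC}, \cite{Cru}, \cite{Eyi}.
\end{example}

\end{document}
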